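# Multistage Stochastic Integer Programming without Stage-wise Independence: A Threshold at log log T Binary State Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic dual dynamic integer programming (SDDiP) avoids enumerating the scenario tree by relying on two assumptions: the state variables are binary, and the data are stage-wise independent. We study how much the first assumption can achieve without the second. We consider problems with $T$ stages, $d$ binary state variables, complete recourse and stage costs in $[0,1]$. We count the nodes whose data a randomized algorithm must inspect to estimate the optimal value within a fixed additive error below $1/8$. Our main result is that, in the worst case, this count grows triply exponentially in $d$ until it is exponential in a power of $T$. In particular, $\lceil\log_2\log_2T\rceil+1$ binary state variables force $2^{\Omega(T^{0.07})}$ inspections. This holds even if the only departure from independence is one history-dependent bit in the last-stage objective. In the other direction, we give an algorithm for arbitrary trees that inspects $\exp(T^{o(1)})$ nodes whenever $2^d=o(\log T/\log\log T)$. The transition between the two regimes therefore occurs at $d=(1+o(1))\log_2\log_2T$.

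**Keywords:** multistage stochastic integer programming, binary state variables, stage-wise dependence, oracle complexity

## 1 Introduction

This paper asks when a multistage stochastic integer program (MSIP) with dependent data can be solved by looking at a small part of its scenario tree. We describe the problem, review what is known, and then list our results.

### 1.1 Multistage Stochastic Programs with Binary States

Let $\mathcal T$ be a finite scenario tree with $T$ stages and root $1$. A node $n$ has stage $t(n)$, parent $a(n)$ and children $\mathcal C(n)$, which are reached with conditional probabilities $q_{nm}$. At $n$ one chooses a state $x_n\in\{0,1\}^d$ and mixed integer local variables $y_n$. The initial state $x_{a(1)}$ is given, and the problem is

$$\min\Big\{\sum_{n\in\mathcal T}\Pr(n)\,f_n(x_n,y_n):\ (x_{a(n)},x_n,y_n)\in X_n\ \ \forall n\in\mathcal T\Big\}.\tag{1.1}$$

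Zou, Ahmed and Sun [22] showed that binary states admit tight linear cuts, and they built two algorithms on this fact. Stochastic nested decomposition (SND) applies to any tree and keeps one approximation of the cost-to-go function per node. SDDiP keeps one per stage, which requires stage-wise independence. Both converge finitely with probability one, but only SDDiP is designed for very large trees. They also observe that some simple forms of dependence can be absorbed by adding state variables.

This leaves a basic question. In (1.1), all earlier decisions reach the future through only $d$ bits, and the decisions do not affect the data process. Is this narrow link enough to avoid enumerating the tree when the data are arbitrarily dependent? If so, how narrow must it be?

### 1.2 Prior Work

Under stage-wise independence, iteration bounds for stochastic dual dynamic programming [15] and its mixed integer variants were obtained by Lan [11] and by Zhang and Sun [21]. Leclère [12] proved a bound for randomly sampled SDDiP that is linear in $2^d$ and polynomial in $T$.

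For general dependence, conditional sampling produces trees of size exponential in $T$ [10, 18]. Shapiro and Nemirovski [18] took this as evidence that multistage problems are intractable; see [16] for a recent discussion. Kearns, Mansour and Ng [10] proved an exponential lower bound for Markov decision processes. In their example the actions select among exponentially many states, so it says nothing about small $d$.

Several recent methods avoid exponential dependence on $T$ in special cases. Goldberg and Chen [9] solve normalized path-dependent optimal stopping problems in time polynomial in $T$ for fixed accuracy. Cetin, Chen and Goldberg [5] and Zhang and Jaillet [20] treat packing and convex problems by gradient methods that explore the tree on demand, at a cost exponential in a power of the inverse accuracy. Chen, Ma, Liu and Yu [6] iterate the information relaxation of [4] for general control problems and prove convergence in $T+1$ iterations. None of these results determines how the difficulty depends on the number of states.

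We borrow several ideas. The lower bound uses secret sharing [17], its composition [2] and its use on trees [14], as well as the random combination of claims from interactive proofs [13]. It alternates a step that loses gap with a step that restores it, as in Dinur's proof of the PCP theorem [7]. Amplification with little memory appears in [3, 19]. The algorithm uses multiplicative prices, as in [1, 8], and the iteration of [6] as a subroutine.

### 1.3 Contributions

All results concern the number of inspected nodes, under the assumptions of Section 2.

1. Our main result is a lower bound that is doubly exponential in the number of states, and hence triply exponential in $d$, up to $2^{\Omega(T^{0.07})}$. It applies to every randomized algorithm, including SND with any cuts. The key step squares the number of inspections needed while adding only 18 states. It does so by letting different decisions use the same states at different times.
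2. We give an algorithm whose cost is also triply exponential in $d$, apart from logarithmic factors in the base. Together, the bounds locate the threshold at $\log_2\log_2T$ binary state variables, to first order.
3. The lower bound extends to finding a first-stage decision, and to multistage stochastic *linear* programs with $O(\log T)$ continuous state variables.

Section 2 gives the model and the theorems. Section 3 proves the lower bound, Section 4 develops the algorithm, and Section 5 concludes. One auxiliary proof is in the Appendix.

## 2 MSIP with Dependent Data

We make two assumptions on (1.1).

**(A1)** Each $f_n$ is linear, and each $X_n$ is a compact mixed integer polyhedral set.

**(A2)** For every node $n$ and all $u,v\in\{0,1\}^d$, the problem $c_n(u,v):=\min\{f_n(v,y):(u,v,y)\in X_n\}$ is feasible and has value in $[0,1]$.

The value function $Q_n$ and the expected cost-to-go function $U_n$ satisfy

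$$Q_n(u)=\min_v\{c_n(u,v)+U_n(v)\},\qquad U_n(v)=\sum_{m\in\mathcal C(n)}q_{nm}Q_m(v),\tag{2.1}$$

with $U_n=0$ at leaves. The optimal value is $Q_1(x_{a(1)})$. We write $S=2^d$ for the number of states.

**Definition 1.** An algorithm starts at the root. At any node it has reached, it may draw a random child, and it may *inspect* the node, which reveals $(f_n,X_n)$. Let $N(T,d,\varepsilon)$ be the least $N$ such that some randomized algorithm, on every instance satisfying (A1) and (A2), inspects at most $N$ nodes and returns the optimal value within $\varepsilon$ with probability at least $2/3$.

Our lower bound also holds if the algorithm knows the tree and its probabilities and may inspect any node it names.

**Theorem 1.** *Let $d\ge1$ and $T\ge3$, and put*

$$h=\min\{2^{d-1},\log_3T\},\qquad j=\lfloor(h-1)/9\rfloor .$$

*There are two probability distributions on instances with $T$ stages and $d$ binary state variables, all satisfying (A1) and (A2), with the following properties.*

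*(i) All instances have the same tree, with at most three children per node, and the same deterministic constraints. They have the same objectives in stages $1,\dots,T-1$, and these are stage-wise independent. The objective at each last-stage node is one of two fixed functions.*

*(ii) The optimal value is always $0$ under the first distribution, and always at least $1/4$ under the second.*

*(iii) Any algorithm that inspects fewer than $2^{2^j}$ last-stage nodes has the same output distribution in both cases.*

*Consequently, $N(T,d,\varepsilon)\ge2^{2^j}$ for every $\varepsilon<1/8$.*

If the last-stage bit were independent of the history, backward recursion would solve these instances with $O(T4^d)$ stage problems. Thus one dependent bit accounts for all of the difficulty.

**Theorem 2.** *Let $T\ge2$, $0<\varepsilon\le1$ and $L=S\log_2(ST/\varepsilon)$. For an absolute constant $C$,*

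$$N(T,d,\varepsilon)\le\exp\big((CL)^{4S+1}\big).$$

*The same bound holds for the numbers of stage problems solved and of real arithmetic operations.*

**Corollary 1.** *Fix $\varepsilon\in(0,1/8)$. There are constants $c,C'>0$ such that, for all large $T$ and $6\le d\le T$,*

$$c\,\min\{2^d,\log T\}\ \le\ \log\log N(T,d,\varepsilon)\ \le\ C'\min\{2^d\log\log T,\ \log T\}.$$

*In particular, $N=\exp(T^{o(1)})$ if $2^d=o(\log T/\log\log T)$. If $2^d\ge2\log_3T$, then $\log_2N\ge T^{0.07}/3$.*

## 3 The Lower Bound

We first describe the hard instances as finite games against nature. We then give two ways to combine such games, and alternate them to prove Theorem 1.

### 3.1 Tests

**Definition 2.** A *test* of length $\ell$ and width $w$ consists of:

- state sets $Z_0,\dots,Z_\ell$ of size at most $w$, where $Z_0$ is a singleton and $Z_\ell=\{0,1\}$;
- independent random variables $\xi_1,\dots,\xi_\ell$, each uniform on at most three values, with $\xi_1$ constant;
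- nonempty sets of legal moves $\Gamma_t(z,\xi_t)\subseteq Z_t$, for $z\in Z_{t-1}$;
- two probability distributions $\mu_0,\mu_1$ on *labellings* $\lambda:\Omega\to\{0,1\}$, where $\Omega$ is the set of scenarios $\omega=(\xi_1,\dots,\xi_\ell)$.

A policy chooses $z_t\in\Gamma_t(z_{t-1},\xi_t)$ as a function of $\xi_1,\dots,\xi_t$. We call $z_\ell$ its *exit*. Let $\operatorname{err}(\lambda)$ be the minimum of $\Pr(z_\ell\ne\lambda(\omega))$ over all policies. The test has

(i) *gap* $\gamma$, if $\operatorname{err}=0$ on the support of $\mu_1$ and $\operatorname{err}\ge\gamma$ on the support of $\mu_0$;

(ii) *secrecy* $K$, if for every $A\subseteq\Omega$ with $|A|<K$, the restriction $\lambda|_A$ has the same law under $\mu_0$ and $\mu_1$.

The minimizing policy may depend on the whole labelling, just as an optimal solution depends on the whole instance. An algorithm sees only the labels that it inspects.

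**Example 1.** In stage 1, choose any bit $z_1$. In stage 2, a fair bit $\xi$ is revealed and the exit is $z_1\oplus\xi$. Under $\mu_b$, the labelling is $\lambda(\xi)=\beta\oplus b\xi$, where $\beta$ is a fair bit.

If $b=1$, the choice $z_1=\beta$ never errs. If $b=0$, the label is constant and the exit is uniform, so every policy errs with probability $1/2$. Any single label is uniform in both cases. This test has length 2, width 2, gap $1/2$ and secrecy 2. ⋄

### 3.2 Sharing States over Time

We want to play a test $G$, remember its exit, and then play a test $H$. Storing the exit in the state would double the width of $H$. We instead schedule two copies of $H$, one after the other, and let the exit of $G$ decide which copy is played. The combined test has five phases.

1. Play $G$, with scenario $\omega$, and obtain the exit $y$.
2. A copy of $H$ takes place, with scenario $\omega_0$. If $y=0$, play it and obtain the exit $y'$. If $y=1$, wait in a single state.
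3. Another copy of $H$ takes place, with scenario $\omega_1$. If $y=1$, play it and obtain the exit $y'$. If $y=0$, wait in one of two states that record $y'$.
4. In one deterministic stage, move from $(y,y')$ to a vector $g=(g_0,g_1)\in\{0,1\}^2$. The legal moves are specified below.
5. A vector $r$ is drawn uniformly from the three nonzero vectors of $\{0,1\}^2$. The exit is $\langle r,g\rangle\bmod2$.

The schedule is fixed, so the moves at each stage depend only on that stage's random variable. Since $w_H\ge2$, the combined test has

$$\text{width at most }\max\{w_G,\,w_H+2\}\quad\text{and length }\ \ell_G+2\ell_H+2.\tag{3.1}$$

Its labellings will have the form $\Lambda=\langle r,g^*\rangle\bmod2$, for a *target* $g^*=g^*(\omega,\omega_0,\omega_1)\in\{0,1\}^2$. A nonzero vector has odd inner product with exactly two of the three values of $r$. Hence every policy satisfies

$$\Pr(\text{exit}\ne\Lambda)=\tfrac23\Pr(g\ne g^*).\tag{3.2}$$

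### 3.3 Nesting and Boosting

The first construction multiplies secrecies and loses gap.

**Lemma 1 (Nesting).** *Let $G$ and $H$ have gaps $\gamma_G,\gamma_H$ and secrecies $K_G,K_H$. There is a test satisfying (3.1) with gap $\frac23\gamma_G\gamma_H$ and secrecy $K_GK_H$.*

*Proof.* In phase 4, allow every $g$ with $g_y=y'$. The other coordinate may be chosen freely.

To generate a labelling for $b\in\{0,1\}$, first draw $\lambda\sim\mu_b^G$. Then, independently for each scenario $\omega$ of $G$ and each $i\in\{0,1\}$, draw a labelling $\lambda_{\omega,i}$ of $H$. Draw it from $\mu_1^H$ if $i=\lambda(\omega)$, and from $\mu_0^H$ otherwise. The target is

$$g^*=\big(\lambda_{\omega,0}(\omega_0),\ \lambda_{\omega,1}(\omega_1)\big).$$

Suppose $b=1$. A policy can ensure $y=\lambda(\omega)$. The copy that it then plays has a labelling from $\mu_1^H$, so it can also ensure $y'=\lambda_{\omega,y}(\omega_y)$. In phase 4 it knows $\omega,\omega_0,\omega_1$, and $g=g^*$ is a legal move. Thus the error is zero.

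Suppose $b=0$, and fix all the labellings and any policy. With probability at least $\gamma_G$ we have $y\ne\lambda(\omega)$. In that case copy $y$ has a labelling from $\mu_0^H$. Condition on everything revealed before that copy begins. The moves within the copy then form a policy for $H$, so $y'\ne\lambda_{\omega,y}(\omega_y)$ with conditional probability at least $\gamma_H$. This forces $g\ne g^*$, and (3.2) gives the gap.

For secrecy, let $A$ be a set of fewer than $K_GK_H$ scenarios of the combined test. Call $\omega$ *heavy* if at least $K_H$ members of $A$ begin with $\omega$. There are fewer than $K_G$ heavy scenarios.

If $\omega$ is not heavy, then $\Lambda|_A$ involves each of $\lambda_{\omega,0}$ and $\lambda_{\omega,1}$ at fewer than $K_H$ points. By the secrecy of $H$ and independence, the joint law of these values does not depend on $\lambda(\omega)$. Therefore the conditional law of $\Lambda|_A$ given $\lambda$ depends only on the restriction of $\lambda$ to the heavy scenarios, through a rule that does not involve $b$. By the secrecy of $G$, that restriction has the same law for both values of $b$. □

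The second construction restores gap and loses no secrecy.

**Lemma 2 (Boosting).** *Let $G$ have gap $\gamma$ and secrecy $K$. There is a test satisfying (3.1), with $H=G$, that has secrecy $K$ and gap $\varphi(\gamma):=\frac23(2\gamma-\gamma^2)$.*

*Proof.* In phase 4, allow only $g=(y,y')$. Draw $\lambda,\lambda_0,\lambda_1$ independently from $\mu_b^G$, and let

$$g^*=\big(i,\ \lambda_i(\omega_i)\big),\qquad\text{where }i=\lambda(\omega).$$

Then $g=g^*$ exactly when the policy exits correctly from both tests that it plays. For $b=1$ it can always do so. For $b=0$, conditioning as in Lemma 1 shows that this has probability at most $(1-\gamma)^2$. Now (3.2) gives the gap.

If $|A|<K$, then $\Lambda|_A$ is a function of the restrictions of $\lambda,\lambda_0,\lambda_1$ to three fixed sets of size less than $K$. These restrictions are independent, and their laws do not depend on $b$. □

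**Proposition 1.** *For every $j\ge0$ there is a test $G_j$ of width $18j+2$ and length $3^{9j+1}-1$, with gap $1/4$ and secrecy $2^{2^j}$.*

*Proof.* Take Example 1 for $G_0$. To obtain $G_{j+1}$, nest $G_j$ with itself and then boost eight times. By (3.1), each of these nine operations adds two to the width and triples $\ell+1$. Nesting squares the secrecy, and boosting preserves it.

The gap after nesting is $1/24$. The function $\varphi$ is increasing on $[0,1]$, and the gaps after the eight boosts are at least

$$0.054,\quad0.070,\quad0.090,\quad0.114,\quad0.143,\quad0.177,\quad0.215,\quad0.255.$$

The last of these exceeds $1/4$. □

### 3.4 Proof of Theorem 1

The choice of $j$ gives $18j+2\le2^d$ and $3^{9j+1}\le T$. Identify the state sets of $G_j$ with subsets of $\{0,1\}^d$. Run $G_j$ in the first $3^{9j+1}-1$ stages, and keep the state unchanged until stage $T-1$. Legal moves cost $0$ and all other moves cost $1$.

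Each node of stage $T-1$ corresponds to a scenario $\omega$ and has one child. At that child the cost is $0$ if the incoming state is the exit $\lambda(\omega)$, and $1$ otherwise. A policy gains nothing from an illegal move, because any legal continuation costs at most $1$ in total. Hence the optimal value is $\operatorname{err}(\lambda)$. Drawing $\lambda$ from $\mu_1$ or from $\mu_0$ gives the two distributions and proves (ii).

To write these costs in the form (1.1), use continuous local variables $y_{uv}\ge0$ for $u,v\in\{0,1\}^d$, with

$$\sum_{u,v}y_{uv}=1,\qquad\sum_{u,v}y_{uv}\,u=x_{a(n)},\qquad\sum_{u,v}y_{uv}\,v=x_n,$$

and the objective $\sum_{u,v}c_n(u,v)y_{uv}$. Binary vectors are extreme points of the cube, which is also the observation behind [22, Theorem 1]. So the only feasible $y$ is the unit vector indexed by $(x_{a(n)},x_n)$. This proves (i), (A1) and (A2).

For (iii), fix the randomness of the algorithm, including its random draws of children. Each possible run specifies fewer than $2^{2^j}$ scenarios and a label for each of them. The run occurs exactly when $\lambda$ has those labels. By secrecy, this event has the same probability under $\mu_0$ and $\mu_1$.

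Finally, an estimate within $\varepsilon<1/8$ identifies the distribution. Such an algorithm therefore cannot succeed with probability $2/3$ in both cases. □

### 3.5 Further Consequences

**Corollary 2.** *Let $j\ge0$ and $k\ge1$. If $2^d\ge18j+4$, $T\ge2k\,3^{9j+1}$ and $\varepsilon<6^{-k}/2$, then $N(T,d,\varepsilon)\ge2^{k2^j}$.*

*Proof.* Start from $G_j$ and apply Lemma 1 a further $k-1$ times, always with $H=G_j$. The width is at most $18j+4$, and the length is $(2k-1)3^{9j+1}-1$. The gap is $\frac14\cdot6^{-(k-1)}\ge6^{-k}$, and the secrecy is $2^{k2^j}$. Now argue as in Section 3.4. □

Letting $k\to\infty$ shows that a bound $C_d(T/\varepsilon)^a$, if one holds at all for a given large $d$, must have $a\ge2^{\Omega(2^d)}$.

**Corollary 3.** *For $T\ge3$, consider multistage stochastic linear programs with at most $2\log_3T$ continuous state variables, ranging over a simplex, and with stage costs in $[0,1]$. Estimating the optimal value within $\varepsilon<1/8$ requires at least $2^{T^{0.07}/3}$ inspections.*

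*Proof.* Use $G_j$ with $j=\lfloor(\log_3T-1)/9\rfloor$, so that $2^j\ge T^{0.07}/3$. Let the state $x_n$ be a probability vector on the $18j+2$ states of the test. Use local variables $y_{uv}\ge0$ with row sums $x_{a(n)}$ and column sums $x_n$, and the same objective as before. By backward induction, the value function is the linear function $x\mapsto\sum_ux(u)Q_n(u)$. The optimal values are therefore unchanged. □

**Remark.** Add one initial stage and one extra state, which offer the option of paying $1/8$ instead of playing the test. For $\varepsilon<1/8$, an $\varepsilon$-optimal first-stage decision then identifies the distribution. So the bound of Theorem 1 also applies to finding such a decision, provided $2^d\ge18j+3$ and $T>3^{9j+1}$.

## 4 An Algorithm for Arbitrary Trees

We now prove Theorem 2. The algorithm eliminates one state at a time. It fixes a reference plan and charges a price at each node for being away from it. An excursion from the reference plan is then a problem with one state fewer.

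We write $\mathbb E_n$ for expectation over a random scenario through $n$, and $n^+$ for the child of $n$ on that scenario. The relation $n\prec m$ means that $n$ is a proper ancestor of $m$. Sums under an expectation run along the scenario.

### 4.1 Layered Computations

A *layered computation* fills a table at every node. Layer 0 contains the costs. In each later layer, a new entry at $n$ is one of the following:

(a) a function of earlier entries at $n$ and its ancestors;

(b) an approximation, within a stated tolerance, of $\mathbb E_nF$, where $F$ is a function of earlier entries on the scenario.

Our analysis holds for arbitrary errors within the tolerances. One-sided approximations are obtained by shifting. We first bound the number of layers. Section 4.4 then shows how to evaluate the root table without visiting the whole tree.

An *$(s,R)$-problem* is a recursion (2.1) on at most $S$ states, with $|c_n|\le R$. Of these states, $s$ are *free*, and from them every move is allowed. The others are *absorbing*, and from them the only move is to stay. Problem (1.1) is an $(S,1)$-problem. A *call* computes $U$ to a given accuracy, at all nodes and states, for a problem with $s-1$ free states.

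A *plan* $X$ from $(o,x)$ assigns states $X_n$ to the nodes $n\succeq o$, with $X_o=x$, using allowed moves. Its cost is $\mathbb E_o\sum_{n\succ o}c_n(X_{a(n)},X_n)$. The *slack* of a move is

$$\sigma_n(u,v)=c_n(u,v)+U_n(v)-Q_n(u)\in[0,2TR].$$

Telescoping gives

$$\operatorname{cost}(X)-U_o(x)=\mathbb E_o\sum_{n\succ o}\sigma_n(X_{a(n)},X_n).\tag{4.1}$$

We need one fact about optimal stopping, which is proved in the Appendix.

**Lemma 3.** *Let $|e_n|\le B$ and $0<\delta\le B$. Define $Y_n=\min\{e_n,\mathbb E_nY_{n^+}\}$, with $Y_n=e_n$ at leaves. In $O(\log(2B/\delta))$ layers, with tolerances of order $\delta/T$, one can compute $W$ such that $Y-\delta\le W\le Y$ and $W_n\le\mathbb E_nW_{n^+}$ at every non-leaf.*

### 4.2 Pricing a Reference Plan

Fix an $(s,R)$-problem and a *reference plan* $z$ from $(o,x)$ that uses only free states. Relabel the free states at each node so that $z_n=\star$ for all $n$. Put $p_n^*=\sigma_n(\star,\star)$. By (4.1), the suboptimality of $z$ is

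$$\Delta:=\operatorname{cost}(z)-U_o(x)=\mathbb E_o\sum_{n\succ o}p_n^*.$$

A plan $X$ from $(o,x)$ *occupies* $n$ if its move at $n$ is not $(\star,\star)$. Put $\operatorname{gain}(X)=\operatorname{cost}(z)-\operatorname{cost}(X)$. Since slacks are nonnegative, (4.1) gives

$$\operatorname{gain}(X)\le\mathbb E_o\sum_{n\text{ occupied}}p_n^*.\tag{4.2}$$

Given prices $p_n\ge0$, let $P=\mathbb E_o\sum_{n\succ o}p_n$. An *excursion* from $n$ leaves $\star$ at $n$ and ends on its first return to $\star$, or at a leaf. Its *profit* is the conditional expectation of the sum of $c_m(\star,\star)-c_m(u,v)-p_m$ over its moves $(u,v)$, including the first and the last.

Consider the problem in which $\star$ is absorbing at zero cost, and each move $(u,v)$ with $u\ne\star$ costs $c_m(u,v)-c_m(\star,\star)+p_m$. It has $s-1$ free states. If $U'$ is its cost-to-go function, the largest profit of an excursion from $n$ is

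$$\pi_n=\max_{v\ne\star}\{c_n(\star,\star)-c_n(\star,v)-p_n-U'_n(v)\}.$$

**Algorithm 1: One pricing round** (parameters $0<\gamma\le R$ and $0<\eta\le1$)

1. With one call, compute $U'$ within $\gamma$. Let $\hat\pi_n$ be the resulting estimate of $\pi_n$.
2. *Flag* each node with $\hat\pi_n\ge2T\gamma$.
3. Form a plan $X$. When the incoming state is $\star$, stay there if the node is not flagged, and start an excursion if it is. Choose all moves of an excursion greedily with respect to the estimate of $U'$.
4. *Raise* the price of each occupied node with $p_n<2TR$ by the factor $1+\eta$.

Prices will start at $T\gamma$, so they stay below $4TR$. Every call therefore has costs bounded by $5TR$.

**Lemma 4.** *(i) In one round, the increase of $P$ is at most $\eta\operatorname{gain}(X)$. It is also at most $\eta\,\mathbb E_o\sum_{n\text{ raised}}p_n^*$.*

*(ii) Suppose that all prices are at least $p_{\min}$ and that $(1+\eta)^Ip_{\min}\ge2TR$. After $I$ consecutive rounds, $P\ge\Delta-3T^2\gamma$.*

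*Proof.* Each greedy move after the first loses at most $2\gamma$. An excursion started at a flagged node therefore has profit at least $\hat\pi_n-(2T-1)\gamma\ge0$. Summing over excursions and using (4.2),

$$\mathbb E_o\sum_{\text{occupied}}p_n\ \le\ \operatorname{gain}(X)\ \le\ \mathbb E_o\sum_{\text{occupied}}p_n^*.$$

The increase of $P$ is $\eta\,\mathbb E_o\sum_{\text{raised}}p_n$, which gives the first bound. At an occupied node that is not raised, $p_n\ge2TR\ge p_n^*$. Removing these nodes from both outer sums gives the second bound.

For (ii), note that every flagged node is occupied. If $n$ is flagged in all $I$ rounds, its price reaches $2TR$, and then $\pi_n\le0$. Otherwise $\pi_n\le3T\gamma$ in some round, and this remains true because prices only rise. Now split an optimal plan into excursions, of which there are at most $T$ on any scenario. Its gain $\Delta$ is at most $P+T\cdot3T\gamma$. □

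Pricing serves two purposes. It improves a plan, and it evaluates a plan that is already fairly good.

**Lemma 5.** *Let $0<\delta\le R$. In an $(s,R)$-problem without absorbing states, a $\delta$-optimal plan from $(o,x)$ can be computed with $O(\log^3(TR/\delta))$ rounds of accuracy $\gamma=\delta/(6T^2)$.*

*Proof.* The case $s=1$ is trivial. Otherwise take any reference plan, set $\eta=1$, and run $I=\lceil\log_2(2R/\gamma)\rceil$ rounds from the prices $T\gamma$. Initially $P\le T^2\gamma$. By Lemma 4, the gains of the $I$ plans add up to at least $\Delta-4T^2\gamma$.

Estimate their costs within $\gamma/(2I)$, and take the best as the new reference plan. Its gain is at least $(\Delta-5T^2\gamma)/I$, so its suboptimality $\Delta'$ satisfies

$$\Delta'-5T^2\gamma\le(1-1/I)(\Delta-5T^2\gamma).$$

At the start, $\Delta\le2TR\le2^IT\gamma$. After $I^2$ repetitions, $\Delta\le6T^2\gamma=\delta$. □

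**Lemma 6.** *Let $0<\delta\le R$. In an $(s,R)$-problem, given a reference plan with $\Delta\le44\delta$, the value $U_o(x)$ can be computed within $\delta/8$ with $O(\log^2(TR/\delta))$ rounds of accuracy $\gamma=\delta/(120T^2)$.*

*Proof.* Put $\eta=1/1760$, $\kappa=\lceil\log_{1+\eta}(2R/\gamma)\rceil$ and $J=\lceil\kappa/\eta\rceil$. Start from the prices $T\gamma$ and perform $J$ phases. Phase $i$ consists of $\kappa+J$ rounds, ending with a total price $P_i$, after which all prices are divided by $1+\eta$.

Every price has the form $T\gamma(1+\eta)^k$ with $-J\le k\le\kappa$. Hence Lemma 4(ii) applies in each phase and gives $P_i\ge\Delta-\delta/40$.

Each node is raised at most $\kappa+J$ times in all. By Lemma 4(i), the total increase of $P$ is at most $\eta(\kappa+J)\Delta$. The total decrease is $\frac{\eta}{1+\eta}\sum_iP_i$, and it is at most the initial value plus the total increase. Using $\eta J\ge\kappa\ge1$ and $\eta\Delta\le\delta/40$, we get

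$$\frac1J\sum_iP_i\ \le\ (1+\eta)^2\Delta+(1+\eta)T^2\gamma\ \le\ \Delta+\frac{\delta}{10}.$$

Thus $\operatorname{cost}(z)-\frac1J\sum_iP_i$ is within $\delta/10$ of $U_o(x)$. This quantity is a single expectation, which we approximate within $\delta/40$. □

### 4.3 Eliminating One Free State

When absorbing states are present, every plan that avoids them may be far from optimal. We handle this by stopping the reference plan before it has lost too much.

**Proposition 2.** *Let $s\ge1$ and $0<\varepsilon\le R$. In an $(s,R)$-problem, $U$ can be computed within $\varepsilon$ at all nodes and states with $O(\log^4(TR/\varepsilon))$ successive calls, and that many further layers. The calls have costs bounded by $50T^2R$ and accuracy $\varepsilon/(120T^2)$.*

*Proof.* We maintain an upper estimate $\bar U$ that is zero at leaves. At absorbing states $U$ is a plain expectation, so one layer gives $U\le\bar U\le U+\varepsilon/8$ there. At free states we maintain $U\le\bar U\le U+\delta$, starting from $\bar U=TR$ and $\delta=2TR$.

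While $\delta>\varepsilon$, we halve $\delta$ as follows. The steps are run side by side for all non-leaves $o$ and all free states $x$.

*Step 1: a reference plan.* If there are absorbing states, replace the cost of each move between free states by

$$\min\Big\{c_n(u,v),\ \ \min_{b\text{ absorbing}}[c_n(u,b)+\bar U_n(b)]-\bar U_n(v)+\delta\Big\}.$$

Let $\alpha_n(u)=\min_b[c_n(u,b)+U_n(b)]$, the minimum again being over absorbing states. The second option above, plus $U_n(v)$, lies in $[\alpha_n(u),\alpha_n(u)+2\delta]$. Since $\alpha_n\ge Q_n$, backward induction shows that $Q$ and $U$ are unchanged. From now on, costs and slacks refer to the modified problem.

Apply Lemma 5 to the free states alone, obtaining a plan $z$ from $(o,x)$. Define

$$H_n=\sum_{o\prec l\preceq n}c_l(z_{a(l)},z_l)+U_n(z_n).$$

Then $H_o=U_o(x)$ and $\mathbb E_nH_{n^+}-H_n=\mathbb E_np^*_{n^+}\ge0$.

Let $X$ be an optimal plan. Let $\tau$ be the first node at which $X$ is in an absorbing state, or the leaf if there is none. Consider the plan that follows $X$, except that it moves to $z_\tau$ instead of being absorbed and follows $z$ afterwards. It uses only free states, and its slack at $\tau$ is at most $2\delta$. Comparing it with $z$ through (4.1) gives

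$$\mathbb E_oH_\tau-H_o=\mathbb E_o\sum_{o\prec n\preceq\tau}p_n^*\le3\delta.\tag{4.3}$$

*Step 2: a computable stopping time.* Define $\bar H$ like $H$, with $\bar U$ in place of $U$, and apply Lemma 3 to $e=\bar H$. Since $H$ is a submartingale and $H\le\bar H\le H+\delta$, we have $H\le Y\le H+\delta$. Hence $|W-H|\le\delta$.

Put $k_n=\mathbb E_nW_{n^+}-W_n\ge0$, with $k_n=0$ at leaves. For every stopping time $\nu\succeq o$,

$$\Big|\,\mathbb E_o\sum_{o\preceq n\prec\nu}k_n-(\mathbb E_oH_\nu-H_o)\Big|\le2\delta.\tag{4.4}$$

Compute $\hat k_n\in[0,k_n]$ with $\hat k_n\ge k_n-\delta/T$. Let $\zeta$ be the first node $n$ with $\sum_{o\preceq l\preceq n}\hat k_l>40\delta$, or the leaf if there is none. Then (4.4) gives

$$\mathbb E_oH_\zeta-H_o\le43\delta.$$

By (4.3) and (4.4), the sum $\sum_{o\preceq n\prec\tau}\hat k_n$ has expectation at most $5\delta$. It exceeds $40\delta$ whenever $\zeta\prec\tau$. Therefore $\Pr(\zeta\prec\tau)\le1/8$. In particular, $\zeta\ne o$.

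*Step 3: a truncated problem.* Add $\bar U_\zeta(v)$ to the cost of every move into $v$ at $\zeta$, and set all later costs to zero. Let $V$ be the optimal cost from $(o,x)$ in this problem. Since $\bar U\ge U$, we have $V\ge U_o(x)$.

For an upper bound, use the plan $X$. The error $(\bar U-U)_\zeta(X_\zeta)$ is at most $\delta$ when $\zeta\prec\tau$. Otherwise $X_\zeta$ is absorbing or $\zeta$ is a leaf, and the error is at most $\delta/8$. Hence

$$U_o(x)\le V\le U_o(x)+\delta/4.$$

The suboptimality of $z$ in the truncated problem is $\mathbb E_o\bar H_\zeta-V\le44\delta$. So Lemma 6 gives $V$ within $\delta/8$. Adding $\delta/8$ to the result gives a number in $[U_o(x),U_o(x)+\delta/2]$, as required.

It remains to count. We have $|\bar U|\le3TR$, so the modified and truncated costs are bounded by $10TR$. The calls therefore have costs bounded by $50T^2R$. There are $O(\log(TR/\varepsilon))$ halvings, each with $O(\log^3(TR/\varepsilon))$ rounds. □

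### 4.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We first thin the tree, as in [10, 18]. Replace the children of each node by $N_0=\lceil400ST^4/\varepsilon^2\rceil$ independent draws with equal weights.

At any node, consider the empirical means of the true values $Q_m(v)\in[0,T]$. Their largest error over the $S$ states has expectation at most $T\sqrt{S/N_0}$. Recursion (2.1) is nonexpansive in the maximum norm, so the expected error in $U_1$ is at most $T^2\sqrt{S/N_0}\le\varepsilon/20$. By Markov's inequality, the error is at most $\varepsilon/2$ with probability at least $0.9$. The thinned tree has at most $N_0^T$ nodes, which are generated only when needed.

On this tree, apply Proposition 2 recursively, starting from $s=S$, $R=1$ and accuracy $\varepsilon/2$. The case $s=0$ takes one layer. Each level multiplies the ratio of cost bound to accuracy by $6000T^4$, so this ratio is always $2^{O(L)}$. The total number of layers is therefore

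$$D\le(C_1L)^{4S}$$

for an absolute constant $C_1$. Note that $D=2^{O(L)}$.

An entry at $n$ is indexed by at most $S$ starting pairs $(o,x)$, one for each level of the recursion, where each $o$ is $n$ or an ancestor of $n$. Hence each layer has $2^{O(L)}$ entries per node. In every entry of type (b), the ratio of the range of $F$ to the tolerance is also $2^{O(L)}$.

Compute these entries by averaging over $M$ random scenarios through $n$, drawn independently for each node and layer. Apply Hoeffding's inequality conditionally on the earlier layers, and take a union bound over all layers, entries and nodes. The logarithm of the number of nodes is at most $T\log N_0$. So some $M=2^{O(L)}$ ensures that all tolerances are met with probability at least $0.9$.

Finally, evaluate the entries on demand and store them once computed. This does not change their joint distribution. To obtain layers $0,\dots,k$ at one node, we need layers $0,\dots,k-1$ at no more than $MT$ nodes. The root table thus requires at most

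$$(MT)^D\le\exp\big((CL)^{4S+1}\big)$$

inspections. Each inspected node requires $S^2$ stage problems and $2^{O(L)}$ arithmetic operations, which are absorbed by increasing $C$.

With probability at least $0.8$ we obtain $U_1$ within $\varepsilon$. One minimization in (2.1) then gives the optimal value within $\varepsilon$. □

*Proof of Corollary 1.* Theorem 1 gives $\log_2\log_2N\ge j\ge(h-10)/9$. This is at least $h/19$ when $d\ge6$ and $T\ge3^{19}$. If $2^d\ge2\log_3T$, then $h=\log_3T$, and $2^j\ge T^{0.07}/3$ because $(\log_32)/9>0.07$.

For the upper bound, solving the thinned tree completely gives $\log\log N=O(\log T)$ for $d\le T$. If $S\le\log T$, then $L=O(\log^2T)$, and Theorem 2 gives $\log\log N=O(S\log\log T)$. □

## 5 Concluding Remarks

Binary state variables make exact cuts possible, but they compensate for the loss of stage-wise independence only when there are extremely few of them. With about $\log_2\log_2T$ such variables, every method that learns the data by inspecting nodes needs work exponential in a power of $T$ in the worst case. Beyond this threshold, a guarantee for SND or for a related method must use further information about the data process, such as a small Markovian description.

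Several questions remain. The two bounds on $\log\log N$ differ by a factor of at most order $\log\log T$, and we have not optimized the exponent $0.07$. The algorithm of Section 4 shows that the lower bound is nearly tight; it is not intended for computation. Finally, our lower bound concerns access to the data, and the hard labellings need not have short descriptions. We do not know whether $\log_2\log_2T+O(1)$ binary state variables also make the problem computationally hard when the data process is given by a short program.

## Appendix

*Proof of Lemma 3.* We use the iteration of [6] and show that it converges geometrically for stopping problems.

Call $W$ a *subsolution* if $W\le e$ and $W_n\le\mathbb E_nW_{n^+}$ at every non-leaf. Every subsolution satisfies $W\le Y$. The constant $-B$ is a subsolution and is within $2B$ of $Y$. It suffices to show that a constant number of layers turns a subsolution with $Y-W\le\theta$, where $\theta\ge\delta$, into one with $Y-W'\le7\theta/8$.

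Put $\gamma=\delta/(16T)$ and $b_n=e_n-W_n\ge0$. Put $k_n=\mathbb E_nW_{n^+}-W_n\ge0$, with $k_n=0$ at leaves. Compute $\hat k_n\in[0,k_n]$ with $\hat k_n\ge k_n-\gamma$. On each scenario through $n$, define

$$F_n=\min_{m\succeq n}\Big\{\sum_{n\preceq l\prec m}\hat k_l+b_m\Big\}.$$

Then $F_n=\min\{b_n,\hat k_n+F_{n^+}\}$ at non-leaves. Compute $\phi_n\in[\mathbb E_nF_n-\gamma,\mathbb E_nF_n]$, and set

$$W'_n=W_n+\phi_n-(T-t(n))\gamma.$$

We have $W'_n\le W_n+b_n=e_n$. At a non-leaf,

$$\mathbb E_nW'_{n^+}\ \ge\ W_n+k_n+\mathbb E_nF_{n^+}-(T-t(n))\gamma\ \ge\ W'_n.$$

So $W'$ is a subsolution.

Let $\psi=Y-W$. Then $\psi_n=\min\{b_n,k_n+\mathbb E_n\psi_{n^+}\}$ at non-leaves, and $\psi_n=b_n$ at leaves. Hence, for every stopping time $\nu\succeq n$,

$$\psi_n\le\mathbb E_n\Big[\sum_{n\preceq l\prec\nu}k_l+\psi_\nu\Big].$$

Let $\nu$ be the first node $m\succeq n$ at which one of the following holds:

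1. $\sum_{n\preceq l\prec m}\hat k_l+b_m\le\theta/2$;
2. $\sum_{n\preceq l\preceq m}\hat k_l>\theta/2$, or $m$ is a leaf.

If the first condition holds at $\nu$, the bracket is at most $\theta/2+T\gamma$. Otherwise $F_n>\theta/2$, and the bracket is at most $\theta/2+T\gamma+\theta$. Markov's inequality gives

$$\psi_n\le\theta/2+T\gamma+2\,\mathbb E_nF_n.$$

Therefore

$$Y_n-W'_n\ \le\ \psi_n-\mathbb E_nF_n+T\gamma\ \le\ \frac{\psi_n}2+\frac\theta4+2T\gamma\ \le\ \frac{7\theta}8.\qquad\square$$
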